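# Transient queuing dynamics of asynchronous Federated Learning: mixing time and cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed Jackson network that governs delays in asynchronous federated learning. Its queuing analyses assume stationarity, but the time needed to reach that regime is not known when clients differ. We determine the total-variation mixing time, both in physical time and in server steps, for any number of clients, any concurrency and any profile of loads. The formula is explicit and is accurate up to constants that depend only on the largest ratio between two speeds or two sampling probabilities. We also give a necessary and sufficient condition for convergence to be abrupt (cutoff), and we bound the width of the transition from every initial state.

## 1 Introduction

In asynchronous federated learning (FL), a central server (CS) keeps $C$ gradient computations, or tasks, in progress on $n$ clients. When a task returns, the CS updates the model and sends a new task to a random client, where it may have to wait (Koloskova et al., 2022). Leconte et al. (2024) identified this system as a closed Jackson network. Their algorithm, `Generalized AsyncSGD`, tunes the sampling probabilities using the delays in that network.

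The queuing formulas behind this approach describe the stationary regime, whereas training starts from an arbitrary allocation of tasks and has a finite horizon. Leconte et al. leave the transient analysis open and illustrate convergence by a simulation. Later work assumes stationarity on the grounds that convergence is exponential, without a rate (Alahyane et al., 2025, 2026). We determine how long one has to wait.

**Contributions.**

- We give a closed formula for the order of the worst-case mixing time. It holds at all loads, including those where one or several slow clients hold most of the tasks.
- We characterize cutoff. From every initial state, we show that the transition occurs when the queue vector enters an explicit ball, an event that the CS can observe.
- We obtain the mixing time and the cutoff criterion in CS steps, the unit in which delays and training budgets are measured.

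**Related works.** In probability theory the network is called the mean-field zero-range process. The closest result is due to Merle and Salez (2019). For identical unit-rate clients, uniform sampling and $C/n\to\rho<\infty$, they prove cutoff at time $n(\rho+\rho^2/2)$, and they also treat arbitrary initial states. Hermon and Salez (2020) extend this to bounded monotone rates, still with identical sites and bounded density. The spectral gap for identical sites was found by Morris (2006) and extended to doubly stochastic routing by Hermon and Salez (2019). For open networks, see Lorek and Szekli (2015).

Our cutoff proof follows a scheme developed for non-negatively curved diffusions by Salez (2025) and Pedrotti and Salez (2025), which combines concentration, entropic regularization and a spectral gap. We establish the required discrete estimates here. We also borrow four tools:

- coupling by change of measure (Arnaudon et al., 2006);
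- the Bochner and Helffer–Sjöstrand approach to spectral gaps (Helffer and Sjöstrand, 1994; Boudou et al., 2006);
- the use of maximal inequalities for mixing (Basu et al., 2017);
- the comparison with an open network of the same mean population (Whitt, 1984).

## 2 Problem statement

There are $n\ge2$ clients and $C\ge1$ tasks. Client $i$ has speed $\mu_i$ and is sampled with probability $p_i$. We label the clients so that the loads $\theta_i=p_i/\mu_i$ satisfy $\theta_1\ge\dots\ge\theta_n$. We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and Euclidean norms.

The queue vector $X(t)$ lives in $\Omega_C=\{x\in\mathbb N^n:|x|=C\}$ and has generator
$$\mathcal Lf(x)=\sum_{i,j}r_j(x)\,p_i\,[f(x-e_j+e_i)-f(x)],\qquad r_j(x)=\mu_j\mathbf 1\{x_j>0\}.$$
It is reversible for $\pi(x)=\pi_C(x)=H_C^{-1}\prod_i\theta_i^{x_i}$. We denote by $t_{\rm rel}$ its inverse spectral gap. We also use the following objects:

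- $R=\sum_jr_j$ is the rate of CS steps, and $\lambda=\lambda_C=\pi[R]$ is the throughput;
- $N(t)$ is the number of CS steps up to time $t$;
- $\hat X_k$ is the queue vector after step $k$. This chain has stationary law $\hat\pi=R\pi/\lambda$.

Let $d_x(t)$ be the total-variation distance between $\pi$ and the law of $X(t)$ started from $x$. Set
$$t_{\rm mix}(x,\varepsilon)=\min\{t:d_x(t)\le\varepsilon\},\qquad t_{\rm mix}(\varepsilon)=\max_xt_{\rm mix}(x,\varepsilon).$$
Define $k_{\rm mix}$ in the same way from $\hat X$ and $\hat\pi$. We omit $\varepsilon$ when it equals $1/4$. The joint law of the delays of all tasks dispatched after step $k_{\rm mix}(x,\varepsilon)$ is within $\varepsilon$ of its stationary version.

A sequence of networks has *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)\to1$ for every $\varepsilon\in(0,1)$. Cutoff in CS steps is defined with $k_{\rm mix}$.

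## 3 Mixing bounds

**A1.** *Memoryless service.* Service times are exponential, and all service times and sampling decisions are independent.

**A2.** *Bounded ratios.* For some $\Lambda\ge1$, we have $1\le\mu_i\le\Lambda$ and $p_i\le\Lambda p_j$ for all $i,j$.

The symbols $\lesssim$, $\asymp$, $K$ and $c$ refer to positive constants that depend only on $\Lambda$. A subscript $\varepsilon$ allows dependence on $\varepsilon$ as well.

For $0\le w<1/\theta_i$, put
$$\kappa_i(w)=\frac1{1-w\theta_i},\qquad a_i(w)=\kappa_i(w)-1,\qquad v_i(w)=a_i(w)\kappa_i(w).$$
Thus $a_i(w)$ and $v_i(w)$ are the mean and variance of the geometric law with ratio $w\theta_i$. Let $z=z_C<1/\theta_1$ be the unique solution of $\sum_ia_i(z)=C$. Quantities written without an argument are evaluated at $z$. Define $a=(a_1,\dots,a_n)$, $V=\sum_{j\ge2}v_j$ and
$$\sigma^2=\min\Big(\kappa_1^2,\ \sum_{j\ge2}\kappa_j^2\Big),\qquad \mathcal T=a_1\kappa_2+\sum_{j\ge2}v_j\log\Big(1+\frac{\sigma}{\kappa_j}\Big).$$
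Finally, let $\tau$ be the first time at which $\|X(t)-a\|^2\le2\pi[\|\cdot-a\|^2]$.

**Theorem 1.** *Assume A1 and A2. For all $n$, $C$, $x\in\Omega_C$ and $\varepsilon\in(0,1)$:*

1. $t_{\rm mix}\asymp\mathcal T$.
2. $|t_{\rm mix}(x,\varepsilon)-t_{\rm mix}(x)|\le K_\varepsilon\,\sigma\sqrt{\mathcal T}$.
3. $\mathbb P_x\big(|\tau-t_{\rm mix}(x)|\le K_\varepsilon\,\sigma\sqrt{\mathcal T}\big)\ge1-\varepsilon$.

*A sequence of networks with fixed $\Lambda$ and $C\to\infty$ has cutoff if and only if $\mathcal T/\sigma^2\to\infty$.*

The two terms of $\mathcal T$ come from different initial states. The first is the time needed to move the backlog of client 1 to it when that backlog starts at client 2. The second is the time needed to fill the other queues when all tasks start at client 1. Proofs are in Appendix B.

**A worked-out example.** Take $n_s\le n/2$ slow clients of equal load. Let the other clients have $\varrho$ times that load, with $\varrho<1$ fixed. The fast clients can hold about $C_*=(n-n_s)\varrho/(1-\varrho)$ tasks. For fixed $\delta>0$, substitution gives the following orders, with constants that also depend on $\varrho$ and $\delta$.

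| Regime | $\sigma^2$ | $t_{\rm mix}$ | Cutoff as $C\to\infty$ |
|---|---|---|---|
| $C\le(1-\delta)C_*$ | $1$ | $C$ | always |
| $C\ge(1+\delta)C_*$, $n_s=1$ | $n$ | $C+n\log n$ | always |
| $C\ge(1+\delta)C_*$, $n_s\ge2$ | $(C/n_s)^2$ | $C^2/n_s$ | iff $n_s\to\infty$ |

A second straggler therefore changes the transient from linear to quadratic in $C$ and destroys cutoff. In the two-cluster saturation regime of Leconte et al. (2024), $n$ is fixed and the loads differ by a factor $1+O(1/C)$. There $\sigma^2\asymp\mathcal T\asymp C^2$, so there is no cutoff.

**Comparison with the homogeneous network.** For equal loads, $\sigma=1+C/n$ and $\mathcal T\asymp C(1+C/n)$. Cutoff thus occurs exactly when $\min(n,C)\to\infty$, whatever the density. In the setting of Merle and Salez (2019), Theorem 1 gives a transition of width $O(\sqrt n)$. They obtain the leading constant in closed form, whereas we identify it through $\tau$.

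**Physical time and CS steps.** Let $n_*=\min(n,C)$.

**Theorem 2.** *Assume A1 and A2. Then $k_{\rm mix}\asymp n_*\mathcal T$. Moreover, for all $x$ and $\varepsilon$,*
$$\big|k_{\rm mix}(x,\varepsilon)-\mathbb E_xN(t_{\rm mix}(x))\big|\le K_\varepsilon\,n_*\sigma\sqrt{\mathcal T}.$$
*For fixed $\Lambda$ and $C\to\infty$, cutoff in CS steps holds if and only if $\mathcal T/\sigma^2\to\infty$.*

## 4 Closed network

The theorems rest on four propositions, all stated under A1 and A2 and proved in Appendix C.

**Stationary regime.** The first proposition collects auxiliary estimates.

**Proposition 3.** *We have $\pi[(x_1-a_1)^2]\lesssim\sigma^2$, and $\pi[(x_j-a_j)^2]\lesssim v_j$ for $j\ge2$. Moreover, $\max_b\pi(x_1=b)\lesssim1/\sigma$ and $t_{\rm rel}\lesssim\sigma^2$.*

**Transient regime.** The next two propositions give cutoff. The distance to $a$ is concentrated, and once it is small the network mixes quickly.

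**Proposition 4.** *For $\varphi(x)=x_i$ or $\varphi(x)=\|x-a\|$, and for every initial state,*
$$\operatorname{Var}\varphi(X(t))\lesssim t+C,\qquad\operatorname{Var}N(t)\lesssim n_*^2(t+C).$$

**Proposition 5.** *Suppose that $X(0)$ can be coupled with $Z\sim\pi$ so that $\mathbb E\|X(0)-Z\|^2\le W^2$. Then the law of $X(t)$ is within $\varepsilon$ of $\pi$ for all $t\ge K_\varepsilon\sigma(W+\sigma)$.*

**One client under saturation.** Give client $i$ an infinite supply of tasks. The other queues then form an open network $Y(t)$, which a task leaves when it is sent to $i$. Define
$$F_t(y)=\mathbb E_y|Y(t)|,\qquad\Delta_jF_t(y)=F_t(y+e_j)-F_t(y),\qquad G_t=\sum_{j\ne i}p_j\Delta_jF_t.$$
Let $\nu_w$ be the product of the geometric laws with ratios $w\theta_j<1$, $j\ne i$. Its mean population is $A_{-i}(w)=\sum_{j\ne i}a_j(w)$.

**Proposition 6.**

*(a) $\Delta_jF_t(y)$ is nonnegative, nondecreasing in $y$ and nonincreasing in $t$. Moreover, $G_t\le\Delta_jF_t\le(1+\Lambda)G_t$.*

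*(b) $\partial_t\nu_w[F_t]=(\mu_i-wp_i)\,\nu_w[G_t]$.*

*(c) $F_t(0)\le A_{-i}(w(t))$, where $w(t)<1/\theta_1$ is defined by $\mu_it=\int_0^{w(t)}\kappa_i(w)\,dA_{-i}(w)$.*

Part (c) gives the lower bound on $t_{\rm mix}$. Parts (a) and (b) give the upper bound when client 1 holds a large backlog.

## 5 Conclusion

We have determined the length of the transient phase of the asynchronous FL network and the conditions under which it ends abruptly. The stationary description of the delays is valid uniformly over initial allocations after order $n_*\mathcal T$ steps, and the queue vector does not mix sooner.

The results have three limits. The constants depend on $\Lambda$. Service times must be exponential. From a particular initial state, we prove cutoff only when its mixing time is large compared with $\sigma\sqrt{\mathcal T}$.

## A Notations and definitions

By A2, $1/(\Lambda n)\le p_i\le\Lambda/n$, $\theta_1\le\Lambda^2\theta_n$ and $1\le R\le\Lambda n_*$. A population $\ell\ge1$ is *sparse* if $\ell\le n/(8\Lambda^2)$. In that case $p_i\le p_iR\le1/8$ on $\Omega_\ell$. For $g\in\mathbb R^n$, we write $\bar g$ and $\operatorname{Var}_p(g)$ for its mean and variance under $p$.

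**Common clocks.** Give client $j$ a Poisson clock of rate $\mu_j$, and attach to each ring a destination drawn from $p$. At a ring, one task moves if the queue is nonempty. This construction preserves the coordinatewise order between configurations. It also keeps $X_{-i}$ below the open network $Y$ of Section 4. Letting $t\to\infty$ shows that $\pi_\ell$ and $\pi_{\ell+1}$ can be coupled so that they differ by one task. In particular, $\lambda_\ell$ is nondecreasing.

An *extra task* placed on top of a configuration $\zeta$ moves only at the rings that $\zeta$ does not use. Given the path of $\zeta$, it leaves $i$ at rate $\delta_i=\mu_i\mathbf 1\{\zeta_i=0\}$, for a destination drawn from $p$. Hence, with $g_i(\zeta)=f(\zeta+e_i)$,
$$(\mathcal Lf)(\zeta+e_i)=\mathcal Lg_i(\zeta)+\delta_i(\bar g-g_i).\tag{1}$$

**Identities.** We have $\lambda_\ell=H_{\ell-1}/H_\ell$ and
$$\mu_j\pi_\ell(\zeta+e_j)=\lambda_\ell\,p_j\,\pi_{\ell-1}(\zeta).\tag{2}$$
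The idle probability $u_j(\ell)=\pi_\ell(x_j=0)=1-\theta_j\lambda_\ell$ is therefore nonincreasing in $\ell$. As in Hermon and Salez (2019), the Dirichlet form is
$$\mathcal E_\ell(f)=\lambda_\ell\,\pi_{\ell-1}[\operatorname{Var}_p(g)].$$

For $\Psi_j=x_j(x_j+1)/(2p_j)$, a direct computation gives
$$\mathcal L\Psi_j=R\,(x_j+1)-r_j-x_j/\theta_j.\tag{3}$$
Summing over $j$ and averaging under $\pi$ yields $(C+n-1)\lambda\ge nC/\Lambda$. Thus $\lambda\asymp n_*$.

**The scales $\sigma$ and $\mathcal T$.** Clearly $\kappa_2\le\sigma\le\kappa_1$. If $a_1\gtrsim1$, then $z\theta_j\gtrsim1$ and $v_j=z\theta_j\kappa_j^2\asymp\kappa_j^2$ for all $j$. Distinguishing $a_1\le1$ from $a_1>1$, we get
$$\sigma^2\lesssim1+\min(v_1,V),\qquad\sigma^2\lesssim C+V\lesssim\mathcal T.\tag{4}$$

Let $I_i=\int_0^z\min(\kappa_i(w),\sigma)\,dA_{-i}(w)$. For $w=z(1-s)$ we have $1/\kappa_j(w)\asymp1/\kappa_j+s$ and $|da_j|=z\theta_j\kappa_j(w)^2ds$. Therefore
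$$I_1\asymp\sum_{j\ge2}\int_0^1\frac{z\theta_j\,ds}{(1/\kappa_j+s)^2(1/\sigma+s)}\asymp\sum_{j\ge2}v_j\log\Big(1+\frac\sigma{\kappa_j}\Big),\qquad I_2\gtrsim a_1\kappa_2.\tag{5}$$
The bound on $I_2$ uses only the term $da_1$ and the range $s\le1/\kappa_1$.

**Standard results.** We use the following facts.

- A log-concave law on $\mathbb Z$ with variance $v$ has no atom larger than $K/\sqrt{1+v}$ (Bobkov et al., 2022).
- Any integer law with variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$.
- Nondecreasing functions of independent variables are nonnegatively correlated (Harris's inequality).
- For a reversible Markov kernel $Q$ with nonnegative spectrum, $\|\sup_k|Q^kf|\|_2\le K\|f\|_2$. The same holds for reversible semigroups (Stein, 1961).
- For reversible chains, $t_{\rm mix}(\varepsilon)\ge t_{\rm rel}\log\frac1{2\varepsilon}$. In discrete time, $t_{\rm rel}$ is replaced by $t_{\rm rel}-1$ (Levin and Peres, 2017).

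## B Proofs of Section 3

### B.1 Width of the transition

Suppose that $d_x(t)\le1-\varepsilon$. By Proposition 3, $\|X(t)-a\|^2\le K_\varepsilon(1+V)$ with probability at least $\varepsilon/2$. Proposition 4 and Chebyshev's inequality then give $\mathbb E_x\|X(t)-a\|^2\le K_\varepsilon(t+C+V)$. Applying Proposition 5 at time $t$, with an independent $Z$, we obtain
$$d_x(t)\le1-\varepsilon\quad\Longrightarrow\quad t_{\rm mix}(x,\varepsilon)\le t+K_\varepsilon\sigma\sqrt{t+C+V}.\tag{6}$$

### B.2 Lower bound

Since $\pi(x_j\ge b)=\theta_j^bH_{C-b}/H_C$, we have $\pi[x_2]\le\pi[x_1]$, so $\pi[x_2]\le C/2$. Hence $\pi(x_2\le3C/4)\ge1/3$, and
$$\mathbb E_{Ce_2}|X_{-2}(t)|\ge C/48\quad\text{for }t=t_{\rm mix}(Ce_2).\tag{7}$$
This expectation starts at $0$ and grows at rate at most $\Lambda$. Thus $t_{\rm mix}\gtrsim C$.

If $\sigma$ exceeds a large constant, the bound on atoms in Proposition 3 gives $\operatorname{Var}_\pi(x_1)\gtrsim\sigma^2$. Since $\mathcal E_C(x_1)\le\lambda p_1\lesssim1$, we then have $t_{\rm rel}\gtrsim\sigma^2$. In all cases, $t:=t_{\rm mix}\gtrsim C+\sigma^2$.

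Now start from $Ce_i$ with $i\in\{1,2\}$. By Proposition 3, $|X_i(t)-a_i|\le K\sigma$ with probability at least $1/2$. Proposition 4 then gives $\mathbb EX_i(t)\le a_i+K\sqrt t$. By Proposition 6(c),
$$A_{-i}(w(t))\ge C-\mathbb EX_i(t)\ge A_{-i}(z)-K\sqrt t.$$
The definition of $w(t)$ yields $\mu_it\ge I_i-K\sigma\sqrt t$. As $\sigma\sqrt t\lesssim t$, we conclude from (5) that $t_{\rm mix}\gtrsim I_1+I_2\gtrsim\mathcal T$.

### B.3 Upper bound when $\kappa_1\le4\sigma$

We mix the tasks in successive groups. For $0\le q\le\lceil\log_2\kappa_1\rceil$, let $\ell_q$ be the largest $\ell\le C$ with $\kappa_1(z_\ell)\le2^q$. Let $t_q$ be the worst-case $1/8$-mixing time with $\ell_q$ tasks. Thus $\ell_0=t_0=0$, and the last $\ell_q$ equals $C$.

Take a configuration of $\ell_q$ tasks and a subconfiguration of $\ell_{q-1}$ tasks, and run both with common clocks. At time $t_{q-1}$, the subconfiguration equals a sample of $\pi_{\ell_{q-1}}$ except with probability $1/8$. That sample lies below a sample of $\pi_{\ell_q}$. Up to this error, Proposition 5 applies with $W=2(\ell_q-\ell_{q-1})$ and brings the distance down to $1/4$. We then use (6) to reduce it to $1/8$. This gives
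$$t_q\le t_{q-1}+K2^q\Big(\ell_q-\ell_{q-1}+2^q+\sqrt{t_q+C+V}\Big).$$

Let $t^*=\max_qt_q$. Summing over $q$,
$$t^*\lesssim\sum_{\ell=1}^C\kappa_1(z_\ell)+\kappa_1^2+\kappa_1\sqrt{t^*+C+V}.$$
We compare the sum with an integral and use $\int_0^z\kappa_1(w)\,da_1(w)\le\kappa_1^2$ and $C\le\kappa_1+V$. For every network, this yields
$$t_{\rm mix}\lesssim\kappa_1^2+V+\int_0^z\kappa_1(w)\,dA_{-1}(w).\tag{8}$$
If $\kappa_1\le4\sigma$, the right-hand side is $\lesssim\mathcal T$ by (4) and (5).

### B.4 Upper bound when $\kappa_1>4\sigma$

Here $\sigma^2\asymp V$. We use the open network fed by client 1, and set
$$z^*=1/\theta_1,\qquad\underline z=z^*\Big(1-\frac1{2\sigma}\Big),\qquad z'=z^*\Big(1+\frac1{4\kappa_2}\Big).$$
For $j\ge2$ we have $|1/\kappa_j(w)-1/\kappa_j|\le|w-z|/z^*$. Hence $\kappa_j(w)\asymp\kappa_j$ on $[\underline z,z']$, and
$$A_{-1}(z^*)-A_{-1}(\underline z)\lesssim\sigma,\qquad D':=A_{-1}(z')-A_{-1}(z^*)\asymp V/\kappa_2.\tag{9}$$
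The stationary law of the open network is $\nu_{z^*}$.

**Step 1: a batch of extra tasks leaves in time $O(V)$.** Let $M=\lceil1+\Lambda\rceil$. By Proposition 6(a), removing one task and then adding any $M$ tasks does not decrease $F_t$. Suppose that $y'\ge y$ and $M|d|\le|y'-y|$, with $d\ge0$. Replacing $d$ in this way by $M|d|$ tasks taken from $y'-y$ gives
$$F_t(y+d)-F_t(y)\le M^2|d|\,G_t(y').\tag{10}$$

Couple $y\sim\nu_{z^*}$ and $y'\sim\nu_{z'}$ with $y\le y'$, independently across coordinates. To turn a geometric variable of ratio $\rho$ into one of ratio $\rho'$, add to it, with probability $(\rho'-\rho)/(1-\rho)$, one plus an independent geometric variable of ratio $\rho'$.

In this coupling, $y'_2-y_2\ge M$ with probability at least $c$. Also, $|y'-y|$ has mean $D'$ and variance $\lesssim V\lesssim D'^2$. By the Paley–Zygmund inequality, $|y'-y|\ge D'/2$ with probability at least $c$. Hence there is an integer $B\ge1$, with $B\asymp V/\kappa_2$, such that $\mathbb P(|y'-y|\ge MB)\ge c$.

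Next, $z'p_1-\mu_1=\mu_1/(4\kappa_2)$ and $\nu_{z'}[F_t]\ge\nu_{z^*}[F_t]=A_{-1}(z^*)$. Integrating Proposition 6(b), and using that $G_t$ is nonincreasing in $t$, gives $t\,\nu_{z'}[G_t]\le4\kappa_2D'\lesssim V$.

Take $s=KV$ with $K$ large. By Markov's inequality and (10), there is a set of states $y$, of $\nu_{z^*}$-measure at least $2c_0\gtrsim1$, on which
$$F_s(y+d)-F_s(y)\le|d|/4\quad\text{for all }d\ge0\text{ with }|d|\le B.\tag{11}$$

**Step 2: removing the extra tasks.** Run a stationary open network $Y^*$ with $O(a_1)$ extra tasks on top of it. Their initial positions may depend on $Y^*(0)$. Divide time into rounds of length $s$. If a round starts with $D$ extra tasks, apply (11) to $\min(D,B)$ of them, giving these priority over the other extra tasks.

Call the round successful if at least half of this batch leaves. Each round is successful with probability at least $c_0$. For any fixed number of rounds, the fraction of successes is therefore at least $c_0/2$ with probability at least $c_0/2$.

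After $O(a_1/B+\log(2+B/\sigma))$ successes, at most $\sigma$ extra tasks remain. With probability at least $c_0/2$, this has happened by a deterministic time of order
$$V\big(a_1/B+\log(2+B/\sigma)\big)\lesssim a_1\kappa_2+V\log(1+\sigma/\kappa_2)\le\mathcal T.$$

**Step 3: return to the closed network.** Let $\ell=\lfloor\sum_ia_i(\underline z)\rfloor$. Then $A_{-1}(\underline z)\le\ell\le C$ and $\kappa_1(z_\ell)\le2\sigma$. By (9), $C-\ell\lesssim a_1$.

By (8) and (6), a subconfiguration of $\ell$ tasks mixes to accuracy $c_0/8$ in time $O(\mathcal T)$. From then on, outside an event of probability $c_0/8$, $X$ dominates a stationary $\ell$-task network $U$.

The law of $U_{-1}$ is $\nu_{z^*}$ conditioned on $\{|y|\le\ell\}$. By Harris's inequality, we can take $U_{-1}\le Y^*$. Thus $X_{-1}$ is dominated by $Y^*$ plus at most $C-\ell$ extra tasks.

By Step 2, there is a time $t\lesssim\mathcal T$ at which, with probability at least $3c_0/8$,
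$$U_{-1}\le X_{-1}\le Y^*+d,\qquad|d|\le\sigma.$$
Proposition 3 gives $\mathbb EU_1\lesssim\sigma$. We also have $\operatorname{Var}|Y^*|+\mathbb E\|Y^*\|^2+\|a_{-1}\|^2\lesssim\sigma^2$. Together with (9), these bounds control both $X_1-a_1=A_{-1}(z)-|X_{-1}|$ and $\|X_{-1}-a_{-1}\|$. They show that $\|X(t)-a\|\le K\sigma$ with probability at least $c_0/4$.

Proposition 5, applied from each such state, gives $d_x(t+K\sigma^2)\le1-c_0/8$. Then (6) gives $t_{\rm mix}\lesssim\mathcal T$.

### B.5 Proof of Theorem 1

Part 1 is proved above, and part 2 follows from it by (6) and (4).

For part 3, the ball that defines $\tau$ has $\pi$-measure at least $1/2$. A function $h$ vanishing on it therefore satisfies $\pi[h^2]\le2t_{\rm rel}\mathcal E_C(h)$. Hence
$$\mathbb P_x\big(\tau>t_{\rm mix}(x,\varepsilon)+s\big)\le\varepsilon+e^{-s/(2t_{\rm rel})}.$$
Conversely, Proposition 5 and the strong Markov property give
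$$d_x\big(t+K_\varepsilon\sigma\sqrt{\mathcal T}\big)\le\mathbb P_x(\tau>t)+\varepsilon.$$
These two bounds, with part 2, prove part 3.

If $\mathcal T/\sigma^2\to\infty$, parts 1 and 2 give cutoff. Otherwise $\sigma^2\asymp\mathcal T\to\infty$ along a subsequence. Then $t_{\rm rel}\asymp t_{\rm mix}$ by B.2, and the bound $t_{\rm mix}(\varepsilon)\ge t_{\rm rel}\log\frac1{2\varepsilon}$ excludes cutoff. ∎

### B.6 Proof of Theorem 2

Let $Q$ be the kernel of $\hat X$. By (2), $\langle f,Qf\rangle_{\hat\pi}=\pi_{C-1}[\bar g^2]\ge0$, and $Q$ is reversible with Dirichlet form $\mathcal E_C/\lambda$. Since $\hat\pi\le K\pi$, its relaxation time is $O(n_*\sigma^2)$. For large $\sigma$, the test function $x_1$ shows that it is also $\gtrsim n\sigma^2$.

For $i\ne j$, we have $\pi(x_i>0,x_j>0)=\theta_i\theta_j\lambda_C\lambda_{C-1}\le\pi(x_i>0)\pi(x_j>0)$. So $\operatorname{Var}_\pi R\le\Lambda\lambda$, and Chebyshev's inequality gives $\pi[\lambda/R]\lesssim1$. Consequently $\pi[|f|]\lesssim\|f\|_{L^2(\hat\pi)}$.

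For a set $S$, let $f^*=\sup_{k\ge k_0}|Q^k\mathbf 1_S-\hat\pi(S)|$. Stein's inequality gives $\pi[f^*]\le\eta$ for $k_0=\lceil K_\eta n_*\sigma^2\rceil$. Write $\hat d_x(k)$ for the distance of $\hat X_k$ to $\hat\pi$. The Markov property at time $t$ yields
$$\hat d_x(k+k_0)\le d_x(t)+\mathbb P_x(N(t)>k)+\eta.$$
The same argument for the semigroup, applied at the time of step $k$, yields
$$d_x(t+K_\eta\sigma^2)\le\hat d_x(k)+\mathbb P_x(N(t)<k)+\eta.$$
For $t\le K_\varepsilon\mathcal T$, Proposition 4 gives $\operatorname{Var}N(t)\le K_\varepsilon n_*^2\mathcal T$. Also, $t\mapsto\mathbb E_xN(t)$ is $\Lambda n_*$-Lipschitz. Together with Theorem 1, these facts prove the displayed estimate of Theorem 2, and hence $k_{\rm mix}\lesssim n_*\mathcal T$.

For the lower bound, summing (3) over all $j$ gives $\mathbb E_xN(t)\ge cn_*(t-KC)$ for every $x$. Starting from $Ce_2$ and summing only over $j\ne2$ gives
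$$(C+n)\,\mathbb EN(t)\ge\frac n\Lambda\int_0^t\mathbb E|X_{-2}(s)|\,ds.$$
At $t=t_{\rm mix}(Ce_2)$, the integral is $\gtrsim C^2$, by (7) and the bound $\Lambda$ on the growth rate. Hence $\max_x\mathbb E_xN(t_{\rm mix}(x))\gtrsim n_*\mathcal T$.

This proves $k_{\rm mix}\gtrsim n_*\mathcal T$ when $\mathcal T/\sigma^2$ is large. If $\mathcal T\asymp\sigma^2$ and $\sigma$ is large, the relaxation time of $Q$ gives the same bound. In the remaining case $n_*\mathcal T\lesssim1\le k_{\rm mix}$. The cutoff criterion follows as in B.5. ∎

## C Proofs of Section 4

### C.1 Proof of Proposition 3

**Marginals.** The law $\pi$ is that of independent geometric variables of ratios $z\theta_i$, conditioned on their sum $S$ being equal to its mean $C$. The law of $S$ is log-concave, with variance $v_1+V\ge1$. Jensen's inequality and the entropy bound give $\mathbb P(S=C)\gtrsim(v_1+V)^{-1/2}$.

Consider a group of coordinates carrying at most half of the total variance. Apply the bound on atoms to the sum of the other coordinates. It shows that the marginal of the group under $\pi$ is at most $K$ times its unconditioned law.

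This applies to each $\{j\}$ with $j\ge2$. It applies to $\{1\}$ if $v_1\le V$, and to $\{2,\dots,n\}$ otherwise. With (4), the first three claims follow.

**Idle probabilities.** Write $u_j=u_j(C)$. We claim that
$$\min\Big(u_1^{-2},\ \sum_{j\ge2}u_j^{-2}\Big)\lesssim\sigma^2.\tag{12}$$
For $j\ge2$, moving a task from $j$ to $1$ does not decrease $\pi$. The law of $x_j$ is therefore nonincreasing. Its mean is $\lesssim a_j$, so $u_j\gtrsim1/\kappa_j$. This proves (12) if $\sum_{j\ge2}\kappa_j^2\le K_1\kappa_1^2$, where $K_1$ is a large constant. If $C$ is sparse, then $u_1\ge7/8$ and (12) holds again.

In the remaining case, $V\gtrsim K_1\kappa_1^2$. Let $w=(z+1/\theta_1)/2$, and let $S'$ be the sum of $n$ independent geometric variables of ratios $w\theta_i$. With $b=V/(4\kappa_1)$, we have $\mathbb ES'\ge C+2b$ and $\operatorname{Var}S'\lesssim V$.

Suppose that $\lambda\ge w$. Since $\mathbb P(S'=\ell)/\mathbb P(S'=\ell-1)=w/\lambda_\ell$, the law of $S'$ is nonincreasing from $C$ on. Comparing the intervals $[\mathbb ES'-2b,\mathbb ES'-b]$ and $(\mathbb ES'-b,\mathbb ES'+b)$ gives $\mathbb P(|S'-\mathbb ES'|\ge b)\ge1/7$. For large $K_1$, this contradicts Chebyshev's inequality. Hence $u_1\ge1-\theta_1w=1/(2\kappa_1)$, which proves (12).

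**A Hardy inequality.** We show that, for every $i$, every $\ell$ and every $h:\Omega_\ell\to\mathbb R$,
$$u_i(\ell)^2\,\pi_\ell[h^2]\lesssim\mathcal E_\ell(h)+\pi_\ell[\delta_ih^2].\tag{13}$$
This is trivial for $\ell=0$. If $\ell$ is sparse, keep only the exchanges with client $i$, and use $(\alpha-\beta)^2\ge\alpha^2/2-\beta^2$ and (2). This gives
$$\mathcal E_\ell(h)\ge\pi_\ell\big[h^2\big((1-p_i)r_i/2-p_iR\big)\big],$$
which implies (13).

Otherwise $\lambda_\ell\asymp n$. Then $\mathcal E_\ell(h)\gtrsim\pi_{\ell-1}[\omega^2]$, where $\omega(\zeta)=\max_{j,j'}|h(\zeta+e_j)-h(\zeta+e_{j'})|$. Set $q(b)=\pi_\ell(x_i=b)$ and $\tilde h(b)=\pi_\ell[h^2\mid x_i=b]^{1/2}$.

Apply the one-task coupling of Appendix A to the clients other than $i$. With Minkowski's inequality, it gives
$$(\tilde h(b)-\tilde h(b-1))^2\le\pi_{\ell-1}[\omega^2\mid\zeta_i=b-1].$$
By (2), $q(b)\le\pi_{\ell-1}(\zeta_i=b-1)$. Hence $\sum_{b\ge1}q(b)(\tilde h(b)-\tilde h(b-1))^2\lesssim\mathcal E_\ell(h)$.

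Moreover, $q(b)/\pi_\ell(x_i\ge b)=u_i(\ell-b)\ge u_i(\ell)$. For $\psi=\tilde h-\tilde h(0)$, summation by parts gives
$$\sum_bq(b)\psi(b)^2\le\frac2{u_i(\ell)}\sum_{b\ge1}q(b)\,|\psi(b)|\,|\psi(b)-\psi(b-1)|.$$
The Cauchy–Schwarz inequality and the bound $u_i(\ell)\tilde h(0)^2\le\pi_\ell[\delta_ih^2]$ now give (13).

**Spectral gap.** Let $-\mathcal Lf=f/t_{\rm rel}$ with $f\ne0$, and put $\gamma_i=g_i-\bar g$. Multiply (1) by $p_i\gamma_i$, sum over $i$ and average under $\pi_{C-1}$. Since $\sum_ip_i\gamma_i=0$, we obtain from (13)
$$\frac1{t_{\rm rel}}\sum_ip_i\pi_{C-1}[\gamma_i^2]=\sum_ip_i\big(\mathcal E_{C-1}(\gamma_i)+\pi_{C-1}[\delta_i\gamma_i^2]\big)\gtrsim\sum_ip_iu_i^2\,\pi_{C-1}[\gamma_i^2].$$
As $u_1=\min_iu_i$, this gives $t_{\rm rel}\lesssim u_1^{-2}$. Also $|\gamma_1|\le\Lambda\sum_{j\ge2}|\gamma_j|$, so
$$\sum_i\gamma_i^2\lesssim\Big(\sum_{j\ge2}u_j^{-2}\Big)\sum_{j\ge2}u_j^2\gamma_j^2.$$
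Thus $t_{\rm rel}\lesssim\sum_{j\ge2}u_j^{-2}$ as well, and (12) concludes the proof. ∎

### C.2 Proof of Proposition 4

Define
$$[\varphi]^2=n\max_\zeta\operatorname{Var}_p(\varphi(\zeta+e_\cdot)),\qquad\Gamma\varphi(x)=\sum_{i,j}r_j(x)p_i\big(\varphi(x-e_j+e_i)-\varphi(x)\big)^2.$$
A bound on $[\varphi]$ does not bound $\Gamma\varphi$ pointwise by a constant. We show that entropy dissipation makes up the difference: if $[\varphi_s]\le1$ for all $s$, then
$$\int_0^t\mathbb E_x\Gamma\varphi_s(X(s))\,ds\lesssim t+C.\tag{14}$$

Let $\gamma(\zeta)$ be the vector $\varphi_s(\zeta+e_\cdot)$, centered under $p$. Then $\sum_jp_j\gamma_j^2\le1/n$ and $\gamma_j^2\le\Lambda$. Let $f$ be the density of $X(s)$ with respect to $\pi$, and put $f_j=f(\zeta+e_j)$. By (2),
$$\mathbb E_x\Gamma\varphi_s(X(s))\le\Lambda+\lambda\,\pi_{C-1}\Big[\sum_jp_jf_j\gamma_j^2\Big].$$
Take $\beta=\Lambda^{-1}\log(2+n/C)$. The variational formula for entropy gives
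$$\beta\sum_jp_jf_j\gamma_j^2\le\operatorname{Ent}_p(f_\cdot)+\bar f\log\sum_jp_je^{\beta\gamma_j^2}\le\operatorname{Cov}_p(f_\cdot,\log f_\cdot)+\bar f\Big(\frac2n+\frac1C\Big).$$

Now apply $\lambda\pi_{C-1}$. The covariance term becomes $-\frac d{ds}\pi[f\log f]$. The last term becomes $\mathbb E_xR(X(s))\,(2/n+1/C)\lesssim1$. The initial entropy is
$$\log\frac1{\pi(x)}\le\log|\Omega_C|+2C\log\Lambda\lesssim\beta C.$$
Integrating in $s$ proves (14).

**Functions of the state.** Condition on the path of $\zeta$. The expectation $g$ of a function of the final position of the extra task solves, backward in time, $\dot g_i=\delta_i(\bar g-g_i)$. Along this equation,
$$\frac d{dt}\operatorname{Var}_p(g)=-2\sum_ip_i\delta_i(g_i-\bar g)^2\le0.$$
Averaging over the path and using convexity gives $[e^{t\mathcal L}\varphi]\le[\varphi]$. Since
$$\operatorname{Var}\varphi(X(t))=\int_0^t\mathbb E\,\Gamma\big(e^{(t-s)\mathcal L}\varphi\big)(X(s))\,ds,$$
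it remains to check that $[\varphi]\lesssim1$.

This is clear for $\varphi=x_i$. For the norm, put $y=\zeta-a$ and $b=(1+\|y\|^2)^{1/2}$. Then $\big|\|y+e_i\|-b\big|\le2|y_i|/b$, so $[\varphi]^2\le4\Lambda$.

**Number of steps.** Given the path of $\zeta$, let $g_i$ be the expected number of services of an extra task started at $i$. It solves $\dot g_i=\delta_i(1+\bar g-g_i)$, starting from $0$. The vector $y_i=1+\bar g-g_i$ therefore starts from $1$ and satisfies
$$\dot y_i=\sum_jp_j\delta_jy_j-\delta_iy_i.\tag{15}$$
It stays nonnegative and has $\bar y=1$. So $\operatorname{Var}_p(g)\le\max_iy_i\le\Lambda n$.

Consequently $\varphi_s(x)=\mathbb E_xN(t-s)$ satisfies $[\varphi_s]\lesssim n$. At a step, the martingale $N(s)+\varphi_s(X(s))$ jumps by one plus the increment of $\varphi_s$. By (14), $\operatorname{Var}N(t)\lesssim n^2(t+C)$. This suffices unless $C$ is sparse.

If $C$ is sparse, every nonempty queue has drift at most $-1/2$. An extra task at $i$ is then first served after a mean time at most $2(1+\zeta_i)$. The source term in (15) is at most $\Lambda$, so variation of constants gives $\mathbb Ey_i\lesssim1+\zeta_i$. Using $\bar y=1$, we get $\Gamma\varphi_s(x)\lesssim\sum_jr_j(x)(x_j^2+C)\lesssim C^2$. Hence $\operatorname{Var}N(t)\lesssim C^2t$. ∎

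### C.3 Proof of Proposition 5

We steer a process $Z$, started from $\pi$, so that it meets $X$ by a time $s$. Put $d=X-Z$, $D=|d|/2$ and $h(t)=2/(s-t)$. Let $\vartheta$ be the first time at which $h\max_j|d_j|>1$. Before $\min(\vartheta,s)$, use two kinds of moves.

- *Ordinary moves.* At rate $\mu_j-hd_j^+$, client $j$ rings in both networks, with a common destination drawn from $p$.
- *Forced moves.* At rate $hd_j^+d_{j'}^-/D$, client $j$ serves in $X$ and client $j'$ serves in $Z$, with a common destination drawn from $p$.

After that time, use common clocks. Then $X$ has the original dynamics. Before $\min(\vartheta,s)$, a busy client $j$ of $Z$ serves at rate $\mu_j-hd_j$.

Consider
$$\Phi(d)=\sum_j\frac{|d_j|(|d_j|-1)}{np_j}+\Lambda|d|\asymp\|d\|^2.$$
Forced moves reduce $|d_j|$ by one at rate $h|d_j|$. They contribute at most $-h\Phi$ to the drift of $\Phi$.

An ordinary move changes $d$ only if exactly one of the two queues is empty, say $Z_j=0<X_j$. It then replaces $d$ by $d'+e_i$, where $d'=d-e_j$ and $i\sim p$. Passing from $d$ to $d'$ does not increase the first sum in $\Phi$. With $J=\{i:d'_i<0\}$, the mean change in $\Phi$ is therefore at most
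$$\frac2n\Big(\sum_id_i'+\#J\Big)-2\Lambda\sum_{i\in J}p_i\le0,$$
because $\sum_id'_i=-1$.

It follows that $\Phi(d(t))/(1-t/s)^2$, stopped at $\vartheta$, is a nonnegative supermartingale on $[0,s)$. It is comparable to $s^2h^2\|d\|^2$. The maximal inequality and integration in time give
$$\mathbb P(\vartheta<s)\lesssim\frac{W^2}{s^2},\qquad\mathbb E\int_0^{\min(\vartheta,s)}h^2\|d\|^2\,dt\lesssim\frac{W^2}s.$$
On $\{\vartheta\ge s\}$, we have $\max_j|d_j|\le(s-t)/2$, which forces $X(s)=Z(s)$.

The one-time marginals of $Z$ are those of the Markov process whose rates are the conditional means, given $Z(t)$, of the rates above. Apply Girsanov's formula to that process, together with $b\log b-b+1\le(b-1)^2$ and Jensen's inequality. The relative entropy of $Z(s)$ with respect to $\pi$ is then some $H\lesssim W^2/s$.

Choose $s=K_\varepsilon\sigma(W+1)$, so that $\mathbb P(\vartheta<s)\le\varepsilon/3$ and $H\lesssim W/\sigma$. Let $f$ be the density of $Z(s)$, and put $b=3(H+1)/\varepsilon$. Since $\pi[f(\log f)^+]\le H+1$, the set $\{f>e^b\}$ has probability at most $\varepsilon/3$ under $f\pi$.

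The function $f\mathbf 1\{f\le e^b\}$ has $L^2(\pi)$ norm at most $e^{b/2}$. It comes within $\varepsilon/3$ of a constant after a further time $t_{\rm rel}(b/2+\log(3/\varepsilon))$. By Proposition 3, this time is at most $K_\varepsilon\sigma(W+\sigma)$. ∎

### C.4 Proof of Proposition 6

(a) The difference $\Delta_jF_t(y)$ is the probability that an extra task placed at $j$ has not left by time $t$. It is therefore nonnegative and nonincreasing in $t$.

Give the extra task its own independent sequence of destinations. At each client, it waits for the next unused ring. Its exit time is thus nondecreasing in its starting time. It is also nondecreasing in $y$, since a larger configuration leaves fewer rings unused.

A task placed at $j$ first waits and then restarts from a $p$-distributed client. Hence $\Delta_jF_t\ge G_t$. It follows that
$$G_t\ge p_j\Delta_jF_t+(1-p_i-p_j)G_t,$$
which gives $\Delta_jF_t\le(1+p_i/p_j)G_t$.

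(b) By Jackson's theorem, $\nu_w$ would be stationary if client $i$ had speed $wp_i$. The actual generator differs from that one by $(\mu_i-wp_i)\sum_{j\ne i}p_j\Delta_j$. Averaging the backward equation under $\nu_w$ gives the claim.

(c) Summation by parts for geometric laws, Harris's inequality and (a) give
$$w\,\partial_w\nu_w[F_t]=\sum_{j\ne i}a_j(w)\,\nu_w[(1+y_j)\Delta_jF_t]\ge\sum_{j\ne i}v_j(w)\,\nu_w[G_t]=wA_{-i}'(w)\,\nu_w[G_t].$$
By the definition of $w(s)$, we have $\frac d{ds}A_{-i}(w(s))=\mu_i-w(s)p_i$. With (b), this shows that $s\mapsto\nu_{w(s)}[F_{t-s}]$ is nondecreasing. Its values at $s=0$ and $s=t$ are $F_t(0)$ and $A_{-i}(w(t))$. ∎
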